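\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{The supports on which the high-order S-Lemma holds,\\
with application to switched nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The S-Lemma holds for all quadratic forms, but it fails for linear combinations of $x_1^4$, $x_1^2x_2^2$ and $x_2^4$. This paper asks which sets of monomials make it true for all coefficients.

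The question is answered for any number of variables, any degree, any dilation and any number $m\ge2$ of functions, assuming only that the pure powers of the variables are present. Convexity of all joint ranges of $m$ functions, the strict theorem of the alternative, and losslessness of the S-procedure with $m-1$ constraints are each shown to be equivalent to a pair of combinatorial conditions. The first concerns the parities of the exponents. It allows a linear dependence among them only when $m=2$, and only when the dependence comes from a quadratic form in monomials with disjoint variables. The second concerns the regular subdivisions of the Newton simplex.

Consequently, we determine the supports on which a Lyapunov function with homogeneous derivative for a switched system with $N$ sub-systems guarantees a stable convex combination. For every $N$ there are non-diagonal supports of this kind. Non-homogeneous polynomials are also treated, and examples are given.
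\end{abstract}

\section{Introduction and Preliminaries}

\subsection{S-Lemma}

The \emph{joint range} of functions $f_1,\dots,f_m$ is the set of values of $(f_1,\dots,f_m)$. Dines \cite{Dines} proved that two quadratic forms always have a convex joint range. By separation, this gives Yakubovich's S-Lemma \cite{Yak} and Yuan's theorem of the alternative \cite{Yuan}; see the survey \cite{PT}. The strict version reads as follows. If quadratic forms $f,g$ satisfy $f(x)>0$ whenever $g(x)\ge0$ and $x\neq0$, then $f-\xi g$ is positive definite for some $\xi>0$.

Zhang, Zhang and Sun \cite{ZZS} studied even functions that are homogeneous with respect to a dilation. They showed that the joint range of two such functions without a nontrivial common zero is a sector, possibly non-convex. They also showed that the multiplier $\xi$ exists for a strictly copositive pair exactly when this sector misses two opposite points. That criterion has to be checked for each pair, by studying two systems of nonlinear equations. Their examples use only a few monomials, which suggests the following question.

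\begin{quote}
\emph{For which sets of monomials is the criterion automatic, so that the S-Lemma holds whatever the coefficients are?}
\end{quote}

Other higher-degree results restrict the coefficients or change the multiplier. The closest is due to Hu, Li and Qi \cite{HLQ}. They proved an alternative and an S-Lemma for any number of forms of even degree whose off-diagonal coefficients are nonpositive after a common linear substitution. Sign information is also essential in \cite{AETW}. Polynomial multipliers are studied in \cite{Jukic}.

A related line of work certifies nonnegativity by the arithmetic--geometric mean (AM--GM) inequality \cite{Rez,IdW,CS}. Conditions on the support under which these certificates are exact appear in \cite{MCW,FdW}. Such exactness neither implies nor follows from the S-Lemma: it holds for $\{x_1^4,x_1^2x_2^2,x_2^4\}$ and fails for ternary quadratic forms. We know of no earlier classification of supports for the S-Lemma.

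\subsection{Monomials, Parities and Subdivisions}

Fix $d_1,\dots,d_n>0$. Put $y_i=|x_i|^{d_i}$ and $\Delta=\{b\in\R^n_+:\sum b_i=1\}$, and use the convention $0^0=1$. A \emph{monomial} $a$ consists of an exponent $(a_1,\dots,a_n)\in\Delta$ and a \emph{parity} $\eps(a)\in\mathbb F_2^n$ that vanishes outside $I(a)=\{i:a_i>0\}$. It defines the function
\[
\mu_a(x)=\prod_i\sgn(x_i)^{\eps_i(a)}\;y^a,\qquad y^a=\prod_i y_i^{a_i},
\]
which has degree $k$ with respect to the dilation $(k/d_1,\dots,k/d_n)$. This includes the ordinary monomials $x^\alpha$ with $\sum\alpha_i/d_i=1$, as well as fractional ones such as $x_1^{2/3}x_2^2$. In geometric statements, $a$ stands for its exponent. We call $a$ \emph{signed} if $\eps(a)\ne0$ and \emph{unsigned} otherwise. The $y_i$ are the \emph{pure powers}, and all other monomials are \emph{mixed}.

A \emph{support} is a finite set $A$ of monomials containing all pure powers. Let $A_0$ be the set of its unsigned members, and let $W_A$ be the real span of the $\mu_a$, $a\in A$. For even polynomials, the pure powers are forced by the strict S-Lemma itself. If one of them is absent, then all the functions vanish on an axis and the hypothesis of the lemma is never met.

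For $F\subset A$, the \emph{$F$-components} are the parts of the finest partition of $\{1,\dots,n\}$ in which every $I(a)$, $a\in F$, lies in one part. Let $\langle F\rangle\subset\mathbb F_2^n$ be the span of the parities of the members of $F$.

A \emph{circuit} is a minimal set of signed members of $A$ with linearly dependent parities. Being equal or lying in a common circuit is an equivalence relation on the signed members \cite[Chapter 4]{Oxley}. Its classes $B$ are the \emph{parity classes}. The sum of the spaces $\langle B\rangle$ is direct, since every dependence splits into circuits.

\begin{definition}
A set $B$ of monomials is a \emph{quadratic block} if
\[
B=\{w_uw_v: uv\text{ is an edge of }G\}
\]
for a connected simple graph $G$. Here $w_u=\prod_{i\in I_u}\sgn(x_i)^{\eps_i}\,y^{b_u/2}$, the points $b_u\in\Delta$ have pairwise disjoint index sets $I_u=I(b_u)$, and at most one $w_u$ is unsigned.
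\end{definition}

For $b\in\Delta$, let $\Lambda(b)$ be the polytope of probability vectors on $A_0$ with barycenter $b$. A height function $\omega:A_0\to\R$ defines the convex piecewise linear function
\[
\psi(b)=\min_{\lambda\in\Lambda(b)}\sum_c\lambda_c\,\omega(c).
\]
Its \emph{cells} are the nonempty sets $\{\psi=\ell\}$, where $\ell$ is affine and $\ell\le\psi$ on $\Delta$. They form a regular subdivision of $\Delta$ \cite{DRS}. In particular, they are polytopes with vertices in $A_0$, and each point of $\Delta$ is in the relative interior of exactly one cell.

A \emph{cell set} is a set $A_0\cap\sigma$, where $\sigma$ is a cell. For $a\in A$, let $[a]$ be the cell set of the cell that has $a$ in its relative interior. Some $\lambda^a\in\Lambda(a)$ is then positive exactly on $[a]$. We say that $a$ and $a'$ are \emph{linked} if $[a]\cap[a']\ne\emptyset$.

\begin{definition}\label{adm}
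Let $m\ge2$. A support $A$ is \emph{$m$-admissible} if the following two conditions hold.
\begin{itemize}
\item[(P)] Every parity class $B$ is of one of two types:
\begin{itemize}
\item[(a)] $B=\{a\}$, and $I(a)$ meets at least $m$ of the $(A\setminus B)$-components;
\item[(b)] $m=2$, $B$ is a quadratic block with $|B|\geq2$, and no $(A\setminus B)$-component meets two of the sets $I_u$.
\end{itemize}
\item[(C)] For every $\omega$, and every nonempty $F\subset A$ that has at most $m$ connected components under linking, $\bigcup_{a\in F}[a]$ is a cell set.
\end{itemize}
\end{definition}

\subsection{Switched Systems and the Model}

Consider the switched system
\begin{equation}\label{sys}
\dot x=h_{j(t)}(x),\qquad j(t)\in\{1,\dots,N\},
\end{equation}
where the fields $h_j$ are continuous and vanish at the origin. Following \cite{ZZS}, a positive definite $C^1$ function $V$ is a \emph{Lyapunov function with homogeneous derivative} (LFHD) if two conditions hold. The functions $\dot V_j=\nabla V\cdot h_j$ are even and homogeneous with a common degree and dilation, and $\min_j\dot V_j(x)<0$ for $x\ne0$.

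Two linear sub-systems have a quadratic LFHD if and only if some convex combination of them is asymptotically stable \cite{WPD,Feron}. This is false for three linear sub-systems \cite{ZZS}.

This paper contributes the following results.
\begin{itemize}
\item All joint ranges of $m$ members of $W_A$ are convex if and only if $A$ is $m$-admissible (Theorem \ref{main}).
\item The same condition characterizes the strict, the homogeneous and the non-homogeneous S-Lemmas (Theorems \ref{strict}, \ref{HS} and \ref{NHS}).
\item An LFHD with derivatives in $W_A$ always yields a stable convex combination if and only if $A$ is $N$-admissible (Theorem \ref{switch}).
\end{itemize}
Section 2 contains these results, their proofs and examples. Section 3 concludes.

\section{Main Results}

We prove sufficiency by counting dimensions of faces, in the manner of Dubins \cite{Dubins}, Barvinok \cite{Barv} and Pataki \cite{Pataki}. The cone used combines semidefinite constraints with the inequalities dual to AM--GM certificates \cite{CS,MCW}. For necessity, we observe that convexity of joint ranges survives two operations. Restriction to the zeros of AM--GM forms yields (P). Toric degeneration, as in \cite{GSZ}, yields (C). Regular subdivisions, and complexes similar to the family of sets $[a]$, were used for AM--GM certificates by Forsg\aa rd and de Wolff \cite{FdW}.

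\subsection{Convexity of the Joint Range}

\begin{theorem}\label{main}
Let $A$ be a support and $m\ge2$. The joint range of every $m$ functions in $W_A$ is convex if and only if $A$ is $m$-admissible.
\end{theorem}

\begin{remark}
Condition (P) is checked by elimination over $\mathbb F_2$, comparison of exponents and graph searches. Condition (C) is a finite test, since there are finitely many subdivisions. It is automatic if all mixed monomials are signed, because every nonempty subset of $A_0$ is then a cell set. See also Corollary \ref{simple}.
\end{remark}

The proof needs five lemmas. In the first, $Y$ is a closed cone, not necessarily convex, in a finite-dimensional space, and $L$ is a linear form that is positive on $Y\setminus\{0\}$. The \emph{slice} $Y\cap\{L=1\}$ is compact. We call $Y$ \emph{$m$-convex} if all its linear images in $\R^m$ are convex. We will repeatedly use the following consequence of the separation theorem.
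\begin{itemize}
\item[(S)] If the joint range of $f_1,\dots,f_m$ is convex and $\max_jf_j\ge0$, then some convex combination of the $f_j$ is nonnegative.
\end{itemize}

\begin{lemma}\label{cone}
The following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is $m$-convex;
\item[(ii)] if linear forms $f_1,\dots,f_m$ satisfy $\max_jf_j>0$ on $Y\setminus\{0\}$, then some convex combination of them is positive there;
\item[(iii)] every face of $\conv Y$ of dimension at most $m$ lies in $Y$.
\end{itemize}
These properties pass to $Y\cap\{p=0\}$ for every linear form $p\ge0$ on $Y$. They also pass to Hausdorff limits of slices, for fixed $L$.
\end{lemma}

\begin{proof}
We first prove the last two assertions for (ii). If $\max_j f_j>0$ on the slice of $Y\cap\{p=0\}$, then by compactness $\max_j(f_j+tp)>0$ on the slice of $Y$ for large $t$. Now apply (ii) to the forms $f_j+tp$.

If $\max_jf_j>2\delta>0$ on a limit slice, then $\max_j(f_j-\delta L)>0$ on nearby slices. Apply (ii) to these and take a limit of the weights. The resulting combination of the $f_j$ is at least $\delta$ on the limit slice.

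(i)$\Rightarrow$(ii). Apply (S) to the forms $f_j-\delta L$ for small $\delta>0$.

(ii)$\Rightarrow$(iii). A face $\Phi$ of $\conv Y$ equals $\conv(Y\cap\Phi)$, and it is reached by repeatedly taking exposed faces. Hence $Y\cap\Phi$ satisfies (ii). It suffices to treat a relative interior point $z$ of a face $\Phi$ of dimension $\nu\le m$. If $\nu\le1$, then $z\in Y$. Otherwise choose $f_1,\dots,f_{\nu-1}$ whose common kernel in the span of $\Phi$ is $\R z$, and put $f_\nu=-\sum_{j<\nu}f_j$. If $z\notin Y$, then $\max_jf_j>0$ on $(Y\cap\Phi)\setminus\{0\}$. Some convex combination is therefore positive on this set, and hence at $z$. But all $f_j$ vanish at $z$.

(iii)$\Rightarrow$(i). Let $\pi$ be a linear map to $\R^m$. A nonempty fiber of $\pi$ in $\conv Y$ is closed, convex and free of lines, so it has an extreme point $z$. The map $\pi$ is injective on the span of the smallest face containing $z$. Hence $z\in Y$, and $\pi(Y)=\pi(\conv Y)$.
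\end{proof}

From now on, let
\[
X=\{(\mu_a(x))_{a\in A}:x\in\R^n\},\qquad L(z)=\sum_{c\in A_0}z_c .
\]
Members of $W_A$ are linear forms on the closed cone $X$. Theorem \ref{main} says that $X$ is $m$-convex exactly when $A$ is $m$-admissible. \emph{In Lemmas \ref{bridge}--\ref{lemC} we assume that $X$ is $m$-convex for some $m\ge2$.}

Write $x_i=s_i|x_i|$ with $s_i=\pm1$, and put $\chi_a(s)=\prod s_i^{\eps_i(a)}$. By the AM--GM inequality,
\[
q_a=\sum_i a_iy_i-\mu_a\ \ge\ 0 .
\]
Let $Z_F$ be the common zero set of the $q_a$, $a\in F$. It consists of the points given by pairs $(y,s)$ such that $y$ is constant on each $F$-component and $\chi_a(s)=1$ for all $a\in F$. (To represent a zero in this way, take $s_i=1$ wherever $x_i=0$.) By Lemma \ref{cone}, any $m$ members of $W_A$ have a convex joint range on $Z_F$. This remains true after some variables are set to zero. If $\eps(e)\notin\langle F\rangle$, then $\chi_e$ takes both values on the allowed sign vectors $s$.

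\begin{lemma}\label{bridge}
If $F\subset A$, $e\in A$ and $\eps(e)\notin\langle F\rangle$, then $I(e)$ meets at least $m$ of the $F$-components.
\end{lemma}

\begin{proof}
Suppose it meets $\nu<m$ of them, and choose one index $i_j$ in each. On $Z_F$, the map $(y_{i_1},\dots,y_{i_\nu},\mu_e)$ takes the values $(1,\dots,1,\pm1)$ but not their midpoint.
\end{proof}

The next lemma forces the quadratic structure. Put $a(K)=\sum_{i\in K}a_i$.

\begin{lemma}\label{cycle}
Let $F,C\subset A$, and suppose that the parities of $C$ form a minimal dependent family modulo $\langle F\rangle$. Let $l=|C|\ge2$.
\begin{itemize}
\item[(i)] For distinct $e,e'\in C$, we have $e(K)=e'(K)$ for every $(F\cup C\setminus\{e,e'\})$-component $K$.
\item[(ii)] If $l\ge3$, then $C$ has a cyclic ordering $e_1,\dots,e_l$, and there are pairwise disjoint unions $S_1,\dots,S_l$ of $F$-components, such that
\[
e_j(S_j)=e_j(S_{j+1})=\tfrac12 .
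\]
Moreover, $e_{j-1}(K)=e_j(K)>0$ for each $F$-component $K\subset S_j$. In particular, each $F$-component meets either none or exactly two of the sets $I(e_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $Z_{F\cup C\setminus\{e,e'\}}$ we have $\chi_e=\chi_{e'}$, and both signs occur. The joint range of $(\mu_e,\mu_{e'})$ on this set is thus a convex cone that contains the line $\R(1,1)$ and lies in the closed first and third quadrants. It must equal that line. So $y^e=y^{e'}$ whenever $y$ is constant on the components, which gives (i).

(ii) \emph{Step 1: two neighbors.} Form a bipartite graph $\Gamma$ whose nodes are the members of $C$ and the $F$-components that meet their index sets. Join $a$ to $K$ when $a(K)>0$. This graph is connected. Otherwise, restricting the parity relation to the coordinates of one connected part would make a proper subset of $C$ dependent modulo $\langle F\rangle$.

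For distinct $e,e'\in C$, every connected part of $\Gamma-\{e,e'\}$ is adjacent to $e$ or $e'$, and so to both by (i). Hence $\Gamma-e$ is connected. Lemma \ref{bridge}, applied to $F\cup C\setminus\{e,e'\}$, shows that $\Gamma-\{e,e'\}$ is disconnected.

Fix $e$, and choose $e',e''\in C\setminus\{e\}$ at maximal distance from each other in $\Gamma-e$. A member of $C$ separated from $e''$ by $e'$ would be farther from $e''$ than $e'$ is. So all of $C\setminus\{e,e'\}$ lies in one connected part of $\Gamma-\{e,e'\}$. Let $K$ be the union of the $F$-components in that part. The other parts are the single $F$-components adjacent to exactly $e$ and $e'$. Let $S\ne\emptyset$ be their union. By (i),
\[
\beta:=e(S)=e'(S)\in(0,1).
\]

\emph{Step 2: $\beta\ge\frac12$.} Let $Z$ be the part of $Z_F$ on which the variables outside $K\cup S$ vanish, and put
\[
q=\sum_{a\in C\setminus\{e,e'\}}q_a+\sum_{i\in S}y_i .
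\]
At a nonzero zero of $q$ in $Z$, the vector $y$ is a positive constant on $K$. By (i), the factors of $y^e$ and $y^{e'}$ indexed by $S$ agree throughout $Z$. Hence $|\mu_{e'}|\le2|\mu_e|$ in $Z$ near these zeros. Away from them, $q$ has a positive lower bound on the slice. For small $t>0$, the function $p=q+t(\mu_e-\mu_{e'})$ therefore satisfies
\[
\max(p+3t\mu_e,\ p-3t\mu_e)=p+3t|\mu_e|\ge0\quad\text{on }Z .
\]
By (S), $p+\xi\mu_e\ge0$ on $Z$ for some $\xi\in\R$.

Choose signs with $\chi_a=1$ for $a\in F\cup C\setminus\{e,e'\}$ and $\chi_e=\chi_{e'}=\theta$, where $\theta=\pm1$ is arbitrary. Taking $y=1$ on $K$ and $y=\delta$ on $S$ gives $|S|\delta+\theta\xi\delta^\beta\ge0$ for all $\delta>0$. Thus $\xi=0$.

Some $F$-component $K_0\subset K$ has $\gamma:=e(K_0)-e'(K_0)\ne0$. Otherwise $I(e)$ would lie in one $(F\cup\{e'\})$-component, contrary to Lemma \ref{bridge} and $l\ge3$. Take $y=1+\delta$ on $K_0$, $y=1$ on $K\setminus K_0$, and $y=\delta^2$ on $S$. Then $q=O(\delta^2)$, so
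\[
0\le p=O(\delta^2)+\theta t\,\delta^{2\beta}\bigl(\gamma\delta+O(\delta^2)\bigr)\qquad(\delta\downarrow0)
\]
for both values of $\theta$. This forces $2\beta+1\ge2$.

\emph{Step 3: the cycle.} The same argument applies with $e''$ in place of $e'$, and the two resulting sets $S$ are disjoint. The entries of $e$ sum to $1$, so each set has $e$-mass exactly $\frac12$, and together they contain $I(e)$. Since $e$ was arbitrary, each $F$-component in $\Gamma$ has exactly two neighbors, and each member of $C$ shares components with exactly two others. As $\Gamma$ is connected, these adjacencies form one cycle. The equalities on single components follow from (i).
\end{proof}

\begin{lemma}\label{lemP}
Condition {\rm(P)} holds.
\end{lemma}

\begin{proof}
If $B=\{a\}$ is a parity class, then $\eps(a)\notin\langle A\setminus B\rangle$, and Lemma \ref{bridge} gives type (a). Let $|B|\ge2$. By Lemma \ref{cycle}(i) with $F=\emptyset$, distinct signed members of $A$ have distinct parities. So all circuits have at least three elements, and they are described by Lemma \ref{cycle}(ii).

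Call $B_i=\{a\in B:i\in I(a)\}$ the \emph{star} of $i$. A circuit in $B$ meets $B_i$ in zero or two elements, and those two have the same exponent and parity at $i$. Any two elements of $B$ lie in a circuit. Hence $a_i$ and $\eps_i(a)$ are constant for $a\in B_i$.

\emph{Two stars with two common elements are equal.} Suppose that $e,g\in B_i\cap B_j$ are distinct and that $e'\in B_i\setminus B_j$. A circuit through $e$ and $e'$ contains a second element $e''$ of $B_j$, and $e''\notin B_i$. The neighbors of $e$ in this circuit are $e'$ and $e''$, so $I(e)\subset I(e')\cup I(e'')$. This union lies in one $\{e',g,e''\}$-component. By Lemma \ref{bridge}, there is a circuit through $e$ inside $\{e,e',e'',g\}$. If it contained $g$, it could contain neither $e'$ nor $e''$, and it would have only two elements. So it is $\{e,e',e''\}$.

The span of this triple consists of $0$ and its three parities, and so it does not contain $\eps(g)$. Lemma \ref{cycle}(ii) therefore applies to the triple with $F=\{g\}$. But the $F$-component $I(g)$ meets all three index sets, a contradiction.

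\emph{The block.} Take the distinct nonempty stars as vertices $u$, and put $I_u=\{i:B_i=u\}$. For a circuit $e_1,\dots,e_l$, the set $S_j$ consists of the indices whose stars contain both $e_{j-1}$ and $e_j$. By the claim just proved, it is one of the $I_u$. Thus each member of $B$ belongs to exactly two stars, and it can be viewed as an edge joining them. The resulting graph is simple, and circuits are cycles in it. Any two edges, and hence any two vertices, lie on a circuit.

The common exponents and parities on $I_u$ define $w_u$, with $b_u\in\Delta$, and the edge $uv$ is the monomial $w_uw_v$. Let $u\ne v$, and take a circuit through both. If $w_u$ and $w_v$ were both unsigned, an arc of this circuit from $u$ to $v$ would have parity sum zero, contrary to minimality. So $B$ is a quadratic block.

The circuit remains minimal dependent modulo $\langle A\setminus B\rangle$. An $(A\setminus B)$-component meeting both $I_u$ and $I_v$ would meet the index sets of at least three of its members. Lemma \ref{cycle}(ii) excludes this.

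\emph{The value of $m$.} Write a circuit as $e_j=w_jw_{j+1}$, with indices modulo $l$. Put $L_j=\sum_i b_{j,i}y_i\ge w_j^2$. On $Z_{\{e_4,\dots,e_l\}}$ we have $w_4=\dots=w_l=w_1$; for $l=3$ this set is $\R^n$. On it,
\[
L_1+L_2+L_3+2(\mu_{e_1}+\mu_{e_2}+\mu_{e_3})=\sum_{j=1}^3(L_j-w_j^2)+(w_1+w_2+w_3)^2\ge0 .
\]
On the zeros of this function, $(L_1,L_2,\mu_{e_1})=(w_1^2,w_2^2,w_1w_2)$. Up to a common sign, every vector $(w_u)$ is attained with $y$ constant on each $I_u$. So this map takes the values $(1,0,0)$ and $(0,1,0)$, but it never takes their midpoint. By Lemma \ref{cone}, $m=2$.
\end{proof}

\begin{lemma}\label{lemC}
Condition {\rm(C)} holds.
\end{lemma}

\begin{proof}
Fix $\omega$. Let $X_T$ be the image of $X$ under the scaling $z_a\mapsto\exp(-T\psi(a))z_a$. It is $m$-convex. Since $\psi$ is affine on cells, its points satisfy
\begin{equation}\label{rel}
|z_a|=\prod_{c\in[a]}z_c^{\lambda^a_c}\qquad(a\in A).
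\end{equation}
The slices of the $X_T$ are therefore uniformly bounded. By Blaschke's selection theorem, they converge along a sequence $T\to\infty$ to the slice of a cone $Y$. This cone is $m$-convex and satisfies \eqref{rel}. We establish two facts about it.

First, $Y$ contains the indicator vector $\mathbf 1_\sigma$ of $\{a\in A:a\in\sigma\}$ for each cell $\sigma=\{\psi=\ell\}$. Indeed, $X_T$ contains the point with coordinates $\exp(T(\ell-\psi)(a))$.

Second, for nonzero $z\in Y$, the set $P(z)=\{c\in A_0:z_c>0\}$ is a cell set. To see this, normalize $z$ and approximate it by points of the slices of $X_T$ that have all $x_i\ne0$. Their coordinates on $A_0$ are $\exp g_T(c)$, where $g_T+T\psi$ is affine. We have $g_T\le0$ on $A_0$, and hence on $\Delta$. Also, $g_T$ stays bounded on $P(z)$. Let $b$ be the barycenter of $P(z)$. Taking averages over $P(z)$ gives
\[
0\ge g_T(b)=\operatorname{avg}g_T+T\bigl(\operatorname{avg}\psi-\psi(b)\bigr).
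\]
The last bracket is nonnegative by convexity, so it vanishes and $g_T(b)$ stays bounded. Let $\sigma=\{\psi=\ell\}$ have $b$ in its relative interior. Then $\operatorname{avg}(\psi-\ell)=0$, so $P(z)\subset\sigma$. On $\sigma$, the functions $g_T$ are affine, nonpositive and bounded at $b$. They are therefore bounded on $\sigma$, and $P(z)=A_0\cap\sigma$.

By \eqref{rel}, the form $p_a=\sum_c\lambda^a_cz_c-z_a$ is nonnegative on $Y$. Where it vanishes, $z$ is constant on $[a]$. It vanishes at $\mathbf 1_\sigma$ whenever $[a]$ is contained in $\sigma$ or disjoint from $\sigma$.

Suppose now that $F$ is a minimal set violating (C), and put $U=\bigcup_{a\in F}[a]$. Then $|F|\ge2$. For $F'\subset F$, the cone
\[
Y(F')=\{z\in Y:\ z_c=0\text{ for }c\in A_0\setminus U,\quad p_a(z)=0\text{ for }a\in F'\}
\]
is $m$-convex. We will find $z$ with $P(z)=U$, which contradicts the second fact.

Suppose first that $F$ has $\nu$ components, where $2\le\nu\le m$. By minimality, their unions are disjoint cell sets $A_0\cap\sigma_j$. Choose $c_j$ in each. All the $\mathbf 1_{\sigma_j}$ lie in $Y(F)$. By convexity of the joint range of $z_{c_1},\dots,z_{c_\nu}$, some $z\in Y(F)$ has all these coordinates positive. Then $P(z)=U$.

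Suppose next that $F$ is connected. Choose distinct leaves $a,a'$ of a spanning tree, and put $F'=F\setminus\{a,a'\}$, which is connected or empty. By minimality, the unions over $F'\cup\{a\}$ and $F'\cup\{a'\}$ are cell sets. The corresponding indicator vectors lie in $Y(F')$. By convexity, some $z\in Y(F')$ has $z_a>0$ and $z_{a'}>0$. By \eqref{rel}, $z$ is positive on $[a]\cup[a']$. If $F'\ne\emptyset$, then $z$ is constant on the union over $F'$, and this union meets $[a]$. Again $P(z)=U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity is given by Lemmas \ref{lemP} and \ref{lemC}. Assume that $A$ is $m$-admissible. For $z\in\R^A$ nonnegative on $A_0$, and $b\in\Delta$, put
\[
\hat z(b)=\min_{\lambda\in\Lambda(b)}\prod_c z_c^{\lambda_c}.
\]
The minimum is attained at a vertex of $\Lambda(b)$. Thus $\hat z(b)$ is continuous, concave and positively homogeneous in $z$. Let $\mathcal R$ be the set of such $z$ that satisfy the following constraints:
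\begin{itemize}
\item $|z_a|\le\hat z(a)$ for $a\in A_0$ and for each class $\{a\}$ of type (a);
\item for each class of type (b), there is a positive semidefinite matrix $Q$ with $Q_{uv}=z_{uv}$ on the edges and $Q_{uu}\le\hat z(b_u)$.
\end{itemize}
This is a closed convex cone containing $X$, and $L>0$ on $\mathcal R\setminus\{0\}$. On $\mathcal R$ we have $\hat z(c)=z_c$ for $c\in A_0$.

For an edge $uv$ of a block, no member of $A_0$ involves both $I_u$ and $I_v$. Hence
\begin{equation}\label{join}
\Lambda(uv)=\tfrac12\Lambda(b_u)+\tfrac12\Lambda(b_v),\qquad \hat z(uv)^2=\hat z(b_u)\hat z(b_v).
\end{equation}
In particular, $|z_a|\le\hat z(a)$ on $\mathcal R$ for all $a\in A$.

Let $z\neq0$ lie in a face of $\mathcal R$ of dimension at most $m$. We will show that $z\in X$. Applied to extreme rays, this gives $\mathcal R=\conv X$, and Lemma \ref{cone} then finishes the proof. We use the fact that $z$ cannot be a relative interior point of a convex subset of $\mathcal R$ of dimension greater than $m$.

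\emph{Step 1: the unsigned coordinates.} Let $P=\{c\in A_0:z_c>0\}$. Take $\omega(c)=\log z_c$ on $P$ and $\omega=0$ elsewhere. Let $F=\{a\in A:\hat z(a)>0\}$, which contains $P$.

For $a\in F$, every $\lambda\in\Lambda(a)$ is supported in $P$. Therefore $[a]\subset P$ and $\psi(a)=\log\hat z(a)$. Every minimizing $\lambda$ is supported in $[a]$, because $\omega\ge\psi\ge\ell$ on $A_0$ for the affine function $\ell$ that defines the cell of $a$. Since $c\in[c]$, the union of the $[a]$, $a\in F$, is $P$. Let $K_1,\dots,K_\nu$ be the unions over the components of $F$ under linking.

For $\tau\in\R^\nu$ near $(1,\dots,1)$, multiply $z_a$ by $\tau_j$ when $a\in F$ and $[a]\subset K_j$. All other coordinates remain zero. This multiplies $\hat z(a)$ by $\tau_j$, since the minimizing vertices of $\Lambda(a)$ are supported in $K_j$ and the other vertices still give larger values.

For a block, let $U_j$ be the set of ends of the edges $uv\in F$ with $[uv]\subset K_j$. By \eqref{join}, the minimizers for $b_u$, $u\in U_j$, are supported in $K_j$. So the $U_j$ are disjoint, and $\hat z(b_u)$ is multiplied by $\tau_j$. Replace $Q$ by the matrix with diagonal blocks $\tau_jQ[U_j]$ and zeros elsewhere. This shows that the rescaled point is in $\mathcal R$. Hence $\nu\le m$.

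By (C), $P=A_0\cap\sigma$ for a cell $\sigma$. If $c\in P$, then its representation by pure powers is supported in $P$. So $\sigma=\conv P$ is a face of $\Delta$. Let $y_1,\dots,y_n$ now denote the coordinates of $z$ at the pure powers. Since $\psi$ is affine on $\sigma$, we have $z_c=y^c$ for $c\in P$. For the other $c\in A_0$, both sides vanish. Thus $\hat z(b)=y^b$ for all $b\in\Delta$.

\emph{Step 2: the signed coordinates.} Fix a parity class $B$, and assign a number $\tau_K>0$ to each $(A\setminus B)$-component $K$. For $a\notin B$, multiply $z_a$ by $\tau_K$, where $I(a)\subset K$. This preserves the identities $z_c=y^c$. It also preserves the constraints of all other classes, since each other block lies in a single component.

Let $B=\{a\}$ be of type (a), and suppose that $|z_a|<y^a$. Then $y>0$ on $I(a)$. We can vary $z_a$ and at least $m$ of the $\tau_K$ independently, which gives $m+1$ dimensions. Hence $z_a=\pm y^a$.

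Let $B$ be of type (b), so that $m=2$. By increasing the diagonal, we may require $Q_{uu}=y^{b_u}$. Among such matrices choose $Q=HH^T$ of least rank $\rho$, where $H$ has $\rho$ columns. For a small symmetric $\rho\times\rho$ matrix $D$, put $Q(D)=Q+HDH^T$. Use $Q(D)_{uv}$ as the new coordinates on $B$. Rescale as above, with $\tau_K=Q(D)_{uu}/Q_{uu}$ if $K$ meets $I_u$ and $Q_{uu}>0$, and with $\tau_K=1$ otherwise. This is well defined by (P).

We obtain points $z(D)\in\mathcal R$ that depend affinely on $D$. If $z(D)=z$ for some $D\ne0$, then $HDH^T$ vanishes on the diagonal and on the edges. Choosing $t$ so that $\mathrm{Id}+tD$ is positive semidefinite and singular, we get an allowed matrix $Q(tD)$ of smaller rank. So the map is injective, and $\rho(\rho+1)/2\le2$. Therefore $\rho\le1$, and
\[
z_{uv}=\theta_u\theta_v\,y^{(b_u+b_v)/2}\quad\text{for some signs }\theta_u .
\]

\emph{Step 3: the signs.} For each class $B$, there is a sign vector $s^B$ with $z_a=\chi_a(s^B)y^a$ for all $a\in B$. For a block, this holds because the $I_u$ are disjoint, at most one $w_u$ is unsigned, and all $\theta_u$ can be reversed together. Each $s^B$ defines a character of $\langle B\rangle$. The sum of these spaces is direct, so one character of $\mathbb F_2^n$ extends them all. The corresponding signs, together with $y$, show that $z\in X$.
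\end{proof}

\begin{remark}
The proof gives $\pi(X)=\pi(\mathcal R)$ for every linear map $\pi$ to $\R^m$. On an $m$-admissible support, minimizing a member of $W_A$ under $m-1$ constraints of the form $g_j\le\gamma_j$ or $g_j=\gamma_j$, with $g_j\in W_A$, therefore has the same value as a convex program over $\mathcal R$.
\end{remark}

Often no subdivisions need to be examined.

\begin{corollary}\label{simple}
Suppose that there is no unsigned mixed $c\in A$ with $I(c)\subset I(a)$ for another $a\in A$. Then $A$ is $m$-admissible if and only if {\rm(P)} holds and, for each unsigned mixed $c$, the set $I(c)$ meets at least $m+1$ of the $(A\setminus\{c\})$-components.
\end{corollary}

\begin{proof}
Suppose that $I(c)$ meets at most $m$ components. Take $\omega(c)=-1$ and $\omega=0$ elsewhere. No cell contains all the $y_i$, $i\in I(c)$. For $a\ne c$, the face of $\Delta$ indexed by $I(a)$ does not contain $c$, so it is a cell. The monomials $a\ne c$ lying in the components met by $I(c)$ therefore form a set violating (C).

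Conversely, repeat the proof of sufficiency with $\hat z(b)$ replaced by $y^b$ in the definition of $\mathcal R$. If $z_c<y^c$ for an unsigned mixed $c$, we can keep $z_c$ fixed and rescale at least $m+1$ components independently. So $z_c=y^c$ on faces of dimension at most $m$. Steps 2 and 3 are unchanged. Thus $X$ is $m$-convex, and Theorem \ref{main} applies.
\end{proof}

\begin{example}\label{ex}
We list only the mixed monomials of each support.
\begin{enumerate}
\item A single mixed monomial in $\nu$ variables is $m$-admissible exactly for $m\le\nu$ if it is signed, and exactly for $m\le\nu-1$ if it is unsigned. Thus $x_1^2x_2^2$ fails for $m=2$, while $x_1^2x_2^2x_3^2$ is $2$-admissible. The monomial $x_1\cdots x_n$ is $n$-admissible.

\item For $n=2$, a support is $2$-admissible exactly when it has no mixed monomial, or a single one that is signed and involves both variables. Indeed, admissibility passes to smaller supports by Theorem \ref{main}, and two signed monomials in both variables violate (P).

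\item The quartic monomials $x_1x_2x_3x_4$, $x_4x_5x_6x_7$, $x_7x_8x_9x_1$ have independent parities, and each meets three components of the others. This support is $3$-admissible but not $4$-admissible.

\item The monomials $x_1x_2x_3x_4$, $x_3x_4x_5x_6$, $x_1x_2x_5x_6$ form a quadratic block with $w_1=x_1x_2$, $w_2=x_3x_4$, $w_3=x_5x_6$. The support remains $2$-admissible after $x_1x_2^2x_7$ is added. It does not remain so if $x_1x_3^2x_7$ is added instead.

\item Let $c=x_1^2x_2^2x_3^2$ and $a=x_1x_2x_3x_4^3$, so that Corollary \ref{simple} does not apply. Condition (P) holds for $m=2$, and there are two subdivisions. In the trivial one, $[c]=\{y_1,y_2,y_3,c\}$ and $[a]=A_0$, and (C) is immediate. In the other, $[c]=\{c\}$ and $[a]=\{c,y_4\}$. A union with at most two components then omits one of $y_1,y_2,y_3$, and every such set is a cell set. This support is $2$-admissible.
\end{enumerate}
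\end{example}

\subsection{Strict S-Lemma with Application to Switched Nonlinear Systems}

\begin{theorem}\label{strict}
A support $A$ is $m$-admissible if and only if any $f_1,\dots,f_m\in W_A$ with $\max_jf_j(x)>0$ for all $x\ne0$ have a positive definite convex combination. In particular, the strict S-Lemma holds for all pairs in $W_A$ if and only if $A$ is $2$-admissible.
\end{theorem}

\begin{proof}
Combine Theorem \ref{main} and Lemma \ref{cone}. For the last statement take $(f_1,f_2)=(f,-g)$. Positive definiteness is an open condition on $W_A$, so both weights can be taken positive.
\end{proof}

\begin{corollary}
Let $d_1,\dots,d_n$ be even integers. The strict S-Lemma holds for all polynomials of degree $k$ with respect to the dilation $(k/d_1,\dots,k/d_n)$ if and only if the numbers $d_i/2$ are pairwise coprime.
\end{corollary}

\begin{proof}
If $r=\gcd(d_i/2,d_j/2)>1$, then $x_i^{d_i/r}x_j^{d_j-d_j/r}$ is unsigned, and Example \ref{ex}(1) shows that the lemma fails. If the numbers are pairwise coprime, then $\sum\alpha_i/(d_i/2)=2$ forces $d_i/2$ to divide $\alpha_i$. The polynomials are then quadratic forms in $w_i=x_i^{d_i/2}$. At most one $w_i$ is unsigned, so $w$ covers $\R^n$ up to sign, and the quadratic lemma applies.
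\end{proof}

\begin{theorem}\label{switch}
Let the support $A$ consist of ordinary monomials of even total degree, and let $N\ge2$. Consider all systems \eqref{sys} that have an LFHD $V$ with $\dot V_1,\dots,\dot V_N\in W_A$. The following are equivalent:
\begin{itemize}
\item[(i)] $A$ is $N$-admissible;
\item[(ii)] every such system has a convex combination of its sub-systems with the same LFHD $V$;
\item[(iii)] every such system has an asymptotically stable convex combination of its sub-systems.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{strict}, applied to the $-\dot V_j$, gives (i)$\Rightarrow$(ii). Lyapunov's theorem gives (ii)$\Rightarrow$(iii).

Suppose that (i) fails. Choose $f_1,\dots,f_N\in W_A$ with positive maximum away from the origin and with no positive definite convex combination. Put
\[
h_j=-\nabla f_j,\qquad V=\sum_i \frac{x_i^2}{2d_i}.
\]
Euler's identity gives $\dot V_j=-f_j$, so $V$ is an LFHD. Any convex combination of the fields has the form $-\nabla f$, where $f$ is not positive definite. By homogeneity, there are arbitrarily small $x^0\ne0$ with $f(x^0)\le0$. Along the trajectory from $x^0$ we have $\dot f=-|\nabla f|^2$. If this trajectory tended to the origin, then $f$ would vanish along it, and so the trajectory would be constant. This is impossible, and (iii) fails.
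\end{proof}

\begin{example}
Let $f_{1,2}=2x_1^2x_2^2\pm(x_1^4-x_2^4)$. Their maximum is positive definite, but every convex combination takes opposite values at $(1,0)$ and $(0,1)$. The two cubic sub-systems $\dot x=-\nabla f_j$ thus have a quadratic LFHD and no asymptotically stable convex combination.

The counterexample with three linear sub-systems in \cite{ZZS} has its derivatives in the span of $x_1^2,x_1x_2,x_2^2$, and this support is not $3$-admissible. In contrast, let $n$ be even and let the derivatives lie in the span of $x_1^n,\dots,x_n^n,x_1\cdots x_n$. Then an LFHD yields a stable convex combination for as many as $n$ sub-systems, and this bound is sharp.
\end{example}

\subsection{Extended S-Lemma}

We say that the S-procedure with $m-1$ constraints is \emph{lossless} on a space of functions if the following holds for all its members $f,g_2,\dots,g_m$. Suppose that all $g_j$ are positive at some common point, and that $f\ge0$ wherever all $g_j\ge0$. Then $f-\sum\xi_jg_j\ge0$ everywhere for some $\xi_j\ge0$.

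\subsubsection{Homogeneous S-Lemma}

\begin{theorem}\label{HS}
The S-procedure with $m-1$ constraints is lossless on $W_A$ if and only if $A$ is $m$-admissible.
\end{theorem}

\begin{proof}
Let $A$ be $m$-admissible. The hypothesis gives $\max(f,-g_2,\dots,-g_m)\ge0$. By Theorem \ref{main} and (S), some convex combination of these functions is nonnegative. At the point where all $g_j>0$, this inequality shows that the weight of $f$ is positive. Divide by that weight.

Conversely, we verify the alternative of Theorem \ref{strict} for $\nu\le m$ functions by induction. The case $\nu=1$ is trivial. Regard $L$ as a member of $W_A$, and choose $\delta>0$ with $\max_{j\le\nu}f_j>\delta L$ away from the origin. Put $g_j=\delta L-f_j$ for $2\le j\le\nu$. If the $g_j$ are never all positive, then $\max_{j\ge2}f_j\ge\delta L$, and the induction hypothesis applies. Otherwise apply the S-procedure to $f_1-\delta L$ and the $g_j$, repeating constraints if necessary. It gives $f_1+\sum\xi_jf_j\ge\delta L$.
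\end{proof}

\subsubsection{Non-homogeneous S-Lemma}

Let the $d_i$ be even integers. Let $E$ be a finite set of ordinary monomials $x^\alpha$ with $\sum\alpha_i/d_i\le1$, containing $1,x_1^{d_1},\dots,x_n^{d_n}$. Multiplying each $x^\alpha$ by $|x_0|^{1-\sum\alpha_i/d_i}$ gives a support $\widetilde E$ in $n+1$ variables, with $d_0=1$.

\begin{theorem}\label{NHS}
The S-procedure with $m-1$ constraints is lossless on the span of $E$ if and only if $\widetilde E$ is $m$-admissible.
\end{theorem}

\begin{proof}
A system of strict homogeneous inequalities in $W_{\widetilde E}$ has a solution if and only if it has one with $x_0=1$. Indeed, its solution set is open, invariant under the dilation, and invariant under $x_0\mapsto-x_0$.

Thus the inequality $\max(f,-g_2,\dots,-g_m)\ge0$ passes to the homogenized functions. The first half of the preceding proof then gives the multipliers. In its second half, the point with all $g_j>0$ can be taken in $\{x_0=1\}$, and the final inequality extends from that hyperplane to $\R^{n+1}$. So that half uses only losslessness on the span of $E$.
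\end{proof}

When $E$ consists of all monomials of degree at most $2$, the mixed monomials of $\widetilde E$ form a quadratic block with $w_0=|x_0|^{1/2}$ and $w_i=x_i$. Theorem \ref{NHS} with $m=2$ is then Yakubovich's S-Lemma.

\section{Conclusions}

We have determined all supports containing the pure powers on which Dines' theorem, the S-Lemma and their versions for $m$ functions hold for arbitrary coefficients. Parity relations are allowed only inside quadratic blocks, and only for two functions. The remaining requirements are expressed by connectivity and by regular subdivisions of the Newton simplex. The same classification decides when an LFHD guarantees a stable convex combination of any given number of sub-systems.

\end{document}
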